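# MOST POWERFUL TESTS FOR FUNCTIONAL REGRESSION WITH UNKNOWN PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

Consider the Gaussian functional linear model with unknown error variance and an unknown covariance operator whose eigenvalues vary regularly with index below $-1$. The asymptotic power envelope of coordinate-free tests is determined for local alternatives carried by principal components of index much larger than the sample size. It depends on the slope only through the norm of the standardized cross-covariance, and one explicit test of exact level attains it for all these alternatives simultaneously. The exact asymptotic minimax power over ellipsoids is also obtained, for every smoothness $s>0$. For $s<1/4$ it is governed by the Fisher information of a free stable law.

*AMS 2020 subject classifications:* Primary 62R10, 62G10; secondary 62C20, 60B20.

*Keywords and phrases:* Functional regression, linear hypotheses, power envelope, minimax testing, free stable law.

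## 1. Introduction

Most tests for the slope $f$ in functional regression are built from a function of the sample covariance operator. If $Y_1,\dots,Y_n$ are the coordinates of the response vector along the normalized empirical principal components, such a statistic has the form

$$\sum_{i=1}^n w_iY_i^2. \tag{1.1}$$

Ruymgaart *et al.* (2011) use a Tikhonov inverse with a fixed regularization parameter. They derive limit distributions under linear hypotheses and local alternatives when the covariance operator $\Sigma$ is entirely unknown, and in their Remark 4.1 they contrast this with the case of known eigenfunctions. It is natural to ask which weights in (1.1) are best, whether a test of another form can do better, and how much power is lost by not knowing the eigenfunctions. These questions are treated here for Gaussian data with unknown error variance, when the eigenvalues $\lambda_j$ of $\Sigma$ vary regularly with index $-\kappa<-1$.

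The first result (Section 5) concerns slopes $f_n$ carried by eigenfunctions of index $j\gg n$, beyond the reach of principal component analysis. Suppose that

$$\gamma_n=\frac{\sqrt n\,\|\Sigma f_n\|^2}{\lambda_n\operatorname{Var}\eta_1}\to\gamma<\infty, \tag{1.2}$$

where $\eta_1$ is a response. A level $\alpha$ test that uses the centered curves only through their inner products then has limiting power at most

$$\Phi\big(\sqrt{2J}\,\gamma-z_\alpha\big),\qquad z_\alpha=\Phi^{-1}(1-\alpha), \tag{1.3}$$

where $J$ is an explicit function of $\kappa$. The bound holds at each individual sequence of slopes. It is attained at all of them by the weights

$$w_i=\sum_{l=1}^n\frac{\hat\lambda_i-\hat\lambda_l}{(\hat\lambda_i-\hat\lambda_l)^2+\delta_n^2},\qquad \delta_n=\frac{\hat\lambda_{\lceil n/2\rceil}}{\log n}, \tag{1.4}$$

where $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ are the sample eigenvalues. Within this class of tests, an infinite dimensional family of alternatives therefore admits an asymptotically uniformly most powerful test, and that test requires no tuning. The same holds for comparing two Gaussian populations with a common covariance operator.

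The second result (Section 6) gives the limit of the minimax power, over all tests, for ellipsoids of any smoothness $s>0$. For $s>1/4$ it is the same as in the Gaussian sequence model. For $s=1/4$ it is the value of a convex program. For $s<1/4$ it has the form (1.3), and both the classical constant and the classical rate fail. The tests attaining these limits may depend on the eigenvalues, but not on the eigenfunctions.

We end this section with related work. Sharp minimax testing in the sequence model is due to Ermakov (1990); see also Ingster & Suslina (2003). For functional regression see Cardot *et al.* (2003) and Lei (2014). Closest to Section 6 is Hilgert *et al.* (2013), who obtain the minimax rate for $s>7/4$ in our notation and point out the gap below that value in their Remark 4.5. For kernel two-sample tests, Hagrass *et al.* (2024) establish the classical rate in ranges that correspond to $s\ge1/4$. Closest to Section 5 are Li *et al.* (2020) and Robinson & Latimer (2025). They optimize power within classes of spectral shrinkage statistics, under priors on the signal, in dimension proportional to $n$. Hilbert transforms appear in the latter paper, as they will here.

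Several tools are borrowed. The resolvent arguments are standard (Bai & Silverstein (2010)); for Hilbert space versions see Cheng & Montanari (2024) and Cheng (2026). The overlap formula (3.8) is of the type found by Ledoit & Péché (2011), and smoothed sums like (1.4) are used for covariance estimation by Ledoit & Wolf (2022). Controlling eigenvector overlaps through two resolvents follows Cipolloni *et al.* (2021). Section 4 iterates an identity of Stein–Haff type (Haff (1979)). Related lower bounds with unknown covariance are in Kong & Valiant (2018).

## 2. Preliminaries and description of the problems

### 2.1. Linear hypotheses in functional regression

Let a response equal a constant plus $\langle X,f\rangle$ plus an independent $N(0,v^2)$ error, where $X$ is Gaussian in a separable real Hilbert space and has a one-to-one covariance operator. All parameters are unknown. The hypothesis is $f\in\mathbb M$, for a given subspace $\mathbb M$ of dimension $M\ge0$.

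Given $n+M+1$ observations, regress both responses and curves on a constant and on the $M$ coordinates of $X$ in $\mathbb M$. Express the residuals in an orthonormal basis of the residual space. This produces $n$ independent observations

$$\eta_i=\langle X_i,f\rangle+\varepsilon_i,\qquad X_i\sim N(0,\Sigma),\quad \varepsilon_i\sim N(0,v^2), \tag{2.1}$$

in $\mathbb H=\mathbb M^\perp$. Here $\Sigma$ is the conditional covariance operator, $f$ now denotes the component in $\mathbb M^\perp$, and the hypothesis is $f=0$. All results are stated for (2.1). A test has *level* $\alpha\in(0,1)$ if its rejection probability at $f=0$ is at most $\alpha$ for every $v$ and every covariance operator.

**Assumption 2.1.** The eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ of $\Sigma$ satisfy $\lambda_{\lceil tn\rceil}/\lambda_n\to t^{-\kappa}$ for all $t>0$, where $\kappa>1$.

Let $p_j$ be corresponding orthonormal eigenfunctions, and put $\theta_j=\lambda_j^{1/2}\langle f,p_j\rangle/v$. The vectors $\xi_j=(\lambda_j^{-1/2}\langle X_i,p_j\rangle)_{i\le n}$ are independent $N(0,I_n)$, and the response vector is $\eta=v\sum_j\theta_j\xi_j+\varepsilon$.

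### 2.2. Coordinate-free tests

A test is *coordinate-free* if it is a function of $\eta$ and the Gram matrix $(\langle X_i,X_l\rangle)_{i,l\le n}$. Let $u_i$ be orthonormal eigenvectors of this matrix, and let $Y_i=u_i^T\eta$.

Let the weights $w_i$ depend only on the sample eigenvalues and sum to zero, as those in (1.4) do. The *spectral test* with these weights rejects when $\sum w_iY_i^2/\|\eta\|^2$ exceeds the $(1-\alpha)$-quantile that it would have, for fixed weights, if $Y/\|\eta\|$ were uniform on the unit sphere. Undefined weights are set to zero. Under the hypothesis $\eta$ is spherical and independent of the curves, so this test has level $\alpha$ for every $n$.

If $\max w_i^2/\sum w_i^2\to0$ in probability, the central limit theorem shows that the rejection region is

$$\sum w_iY_i^2>(z_\alpha+o_p(1))\Big(2\sum w_i^2\Big)^{1/2}\frac{\|\eta\|^2}{n}. \tag{2.2}$$

### 2.3. A shift representation and two Gaussian populations

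Scale the responses to unit variance and put $\Delta=\mathbb E\eta_1X_1$. Then

$$X_i=\eta_i\Delta+X_i^0,\qquad X_i^0\sim N(0,\Sigma_0),\quad \Sigma_0=\Sigma-\Delta\otimes\Delta, \tag{2.3}$$

with the $X_i^0$ independent of $\eta$. The $j$th eigenvalue of $\Sigma_0$ lies in $[\lambda_{j+1},\lambda_j]$, and (1.2) reads $\gamma_n=\sqrt n\|\Delta\|^2/\lambda_n$.

Now take samples of sizes $n_1,n_2$ from $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$, with $n=n_1+n_2-1$. Use the class indicator as response and remove the grand means. After scaling this gives $X_i=\eta_i\Delta+X_i^0$ with $X_i^0\sim N(0,\Sigma)$, where $\eta$ is fixed, $\|\eta\|^2=n$, and

$$\Delta=\Big(\frac{n_1n_2}{n(n+1)}\Big)^{1/2}(\mu_1-\mu_2). \tag{2.4}$$

Spectral tests again have level $\alpha$, because the $u_i$ are uniformly distributed when $\mu_1=\mu_2$.

## 3. Some spectral theory for the Gram matrix

Let $k=k_n\to\infty$, with either $k=n$ or $k=o(n)$. We consider nonincreasing arrays $\tau_j=\tau_{j,n}\ge0$ such that, for some $\kappa'\in(1,\kappa)$,

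$$\tau_{\lceil tk\rceil}\to t^{-\kappa}\quad(t>0),\qquad \tau_j\le C\{(k/j)^{\kappa'}+(k/j)^{\kappa+1}\}. \tag{3.1}$$

Here and below $C$ is a generic constant. By Potter's bounds (Bingham *et al.* (1987, Theorem 1.5.6)), $\tau_j=\lambda_j/\lambda_k$ qualifies. So do the eigenvalues of $\Sigma_0/\lambda_k$, and the truncations of these arrays at any index $N_n\gg k$. Note that $\sum_j\min(1,\tau_j)=O(k)$. Put

$$G=\frac1n\sum_j\tau_j\xi_j\xi_j^T,$$

with eigenvalues $\ell_1\ge\dots\ge\ell_n$ and eigenvectors $u_i$. Removing the terms $j\le n/4$ and applying Weyl's inequality gives

$$\ell_{\lceil n/2\rceil}\le 4n^{-2}\sum_{j>n/4}\tau_j\|\xi_j\|^2. \tag{3.2}$$

Hence each moment of the median eigenvalue stays bounded.

### 3.1. The limiting spectrum

Let $Q(z)=(G-z)^{-1}$, and let $Q_j$ be the same resolvent with the $j$th term of $G$ omitted. Put $m_n=n^{-1}\operatorname{tr}Q$ and $s_j=n^{-1}\xi_j^TQ_j\xi_j$. The variance formula for Gaussian quadratic forms and the rank one inversion formula give

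$$\mathbb E|s_j-m_n|^2\le\frac{C}{n\operatorname{dist}(z,[0,\infty))^2},\qquad \frac{\xi_j^TQ\xi_j}{n}=\frac{s_j}{1+\tau_js_j}, \tag{3.3}$$

$$1+zm_n=\frac1n\sum_j\frac{\tau_js_j}{1+\tau_js_j}. \tag{3.4}$$

For $\operatorname{Im}z>0$ and $s=s_j$ or $m_n$ we have $\operatorname{Im}(zs)\ge0$. Therefore

$$|1+\tau s|^{-1}\le|z|/\operatorname{Im}z,\qquad\tau\ge0. \tag{3.5}$$

Write $\beta=1/\kappa$, $c_\kappa=\pi\beta/\sin\pi\beta$, and $\varphi_\delta(x)=x/(x+\delta)$. Take $z=-\delta<0$. By (3.2), $m_n$ is bounded away from zero in probability. Replacing $s_j$ by $m_n$ therefore changes the right side of (3.4) by at most

$$n^{-1}\sum_j\min(\tau_j,1/m_n)|s_j-m_n|=o_p(k/n).$$

Since $\int_0^\infty x(t^\kappa+x)^{-1}dt=c_\kappa x^\beta$, dominated convergence yields

$$k^{-1}\operatorname{tr}\varphi_\delta(G)=(n/k)(1-\delta m_n)=c_\kappa m_n^\beta+o_p(1). \tag{3.6}$$

If $k=o(n)$, it follows that $m_n\to1/\delta$ and $k^{-1}\operatorname{tr}\varphi_\delta(G)\to\int_0^\infty\varphi_\delta(t^{-\kappa})dt$, in probability.

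**From here until Section 6 we take $k=n$.** Then $m_n(-\delta)$ converges to the positive root $m(-\delta)$ of $1-\delta m=c_\kappa m^\beta$, and $\delta m(-\delta)\to1$ as $\delta\to\infty$. Consequently the empirical distribution of the $\ell_i$ converges weakly, in probability, to a law $\mu$ on $[0,\infty)$. By analytic continuation its Stieltjes transform $m$ satisfies

$$z=\zeta(m(z)),\qquad \zeta(m)=-\frac1m+\int_0^\infty\frac{dt}{t^\kappa+m}=-\frac1m+c_\kappa m^{\beta-1}.$$

To describe the boundary values, put

$$I(m)=\int_0^\infty\frac{|m|^2}{|t^\kappa+m|^2}dt,\qquad \mathbb D=\{m:\operatorname{Im}m\ge0,\ I(m)\le1\}.$$

By Fatou's lemma $\mathbb D$ is compact. It meets $(-\infty,0]$ only at $0$. Since $\operatorname{Im}\zeta(m)=|m|^{-2}(1-I(m))\operatorname{Im}m$, we have $m(z)\in\mathbb D$ for $\operatorname{Im}z>0$. Moreover,

$$\zeta(m)-\zeta(m')=\frac{m-m'}{mm'}\Big(1-\int_0^\infty\frac{mm'\,dt}{(t^\kappa+m)(t^\kappa+m')}\Big).$$

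For nonzero $m,m'\in\mathbb D$, the Cauchy–Schwarz inequality shows that the integral can equal $1$ only if $m'=\bar m$, which forces $m=m'$. Thus $\zeta$, with $\zeta(0)=\infty$, is a continuous injection of $\mathbb D$ into the Riemann sphere.

It follows that $m(z)$ extends continuously to the closed upper half plane, with $m(\infty)=0$. The law $\mu$ has the bounded density $\pi^{-1}\operatorname{Im}m(x)$. Also, $|1+\tau m(z)|$ is bounded away from zero for $\tau$ in bounded subsets of $[0,\infty)$.

Solving $\operatorname{Im}\zeta(re^{i\omega})=0$ shows that the density is positive exactly at the points $x(\omega)$, $0<\omega<\pi$, where

$$m(x(\omega))=r(\omega)e^{i\omega},\qquad r(\omega)=\Big(\frac{\sin\omega}{c_\kappa\sin((1-\beta)\omega)}\Big)^{\kappa},\qquad x(\omega)=\frac{\sin\beta\omega}{r(\omega)\sin((1-\beta)\omega)}.$$

The function $x(\omega)$ is injective and runs from some $x_0>0$ to $\infty$. Define

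$$h=-\operatorname{Re}m\in C[0,\infty],\qquad J=\int h^2d\mu=\frac1\pi\int_0^\pi r(\omega)^3\cos^2\omega\,\sin\omega\;x'(\omega)\,d\omega. \tag{3.7}$$

The law $\mu$ is the positive free stable law of index $\beta$ (Bercovici & Pata (1999)). Up to normalization, $h$ is its Hilbert transform and $J$ its free Fisher information (Voiculescu (1993)). These identifications will not be needed.

For $\tau\ge0$, the function $m/(1+\tau m)$ preserves the upper half plane, is continuous up to the boundary, and behaves like $-1/z$ at $i\infty$. Stieltjes inversion therefore gives

$$\frac{m(z)}{1+\tau m(z)}=\int\frac{q_\tau(x)}{x-z}d\mu(x),\qquad q_\tau=|1+\tau m|^{-2},\qquad\int q_\tau\,d\mu=1. \tag{3.8}$$

From $q_\tau(1-2\tau h+\tau^2|m|^2)=1$ we obtain

$$\frac{q_\tau-1}{\tau}\to2h\ \text{ uniformly as }\tau\downarrow0,\qquad\int h\,d\mu=0,\qquad\int hq_\tau\,d\mu=\frac\tau2\int|m|^2q_\tau\,d\mu\ge0. \tag{3.9}$$

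### 3.2. Estimation of $h$

When $G$ is a multiple of the Gram matrix, the weights (1.4) are a positive multiple of

$$\hat h_i=-\operatorname{Re}m_n\big(\ell_i+\mathrm i\,\ell_{\lceil n/2\rceil}/\log n\big).$$

Let $A_n=(\log n)^{3\kappa+3}$, and consider the region $|z|\le2A_n$, $\operatorname{Im}z\ge(\log n)^{-2}$. On the event $\ell_{\lceil n/2\rceil}\le\log n$, both $|m_n|$ and $1/\operatorname{Im}m_n$ are bounded there by a power of $\log n$.

By (3.5) and $\tau/|1+\tau m_n|\le1/\operatorname{Im}m_n$, replacing $s_j$ by $m_n$ in (3.4) costs at most a power of $\log n$ times $n^{-1}\sum\min(1,\tau_j)|s_j-m_n|$. Apply (3.3), Markov's inequality and a union bound. With probability tending to one, at all points of a $(\log n)^{-5}$-net of the region,

$$1+zm_n=\frac1n\sum_j\frac{\tau_jm_n}{1+\tau_jm_n}+O(n^{-1/4}),\qquad \frac1n\sum_j\Big|\frac{\tau_jm_n}{1+\tau_jm_n}\Big|^2\le1+o(1). \tag{3.10}$$

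The second relation follows from the first on dividing by $m_n$ and taking imaginary parts.

Let a numerical sequence of pairs $(z,m_n)$ satisfying (3.10) converge on the Riemann sphere to $(z_*,m_*)$. Fatou's lemma gives $m_*\in\mathbb D$. If $m_*\ne0$, the first relation gives $z_*=\zeta(m_*)$. If $m_*=0$, the terms $j\le\epsilon n$ contribute at most $\sqrt\epsilon+o(1)$ to the first average, by Cauchy–Schwarz, and the other terms contribute $o(1)$. Then $zm_n\to-1$, so that $z_*=\infty$. In both cases $m_*=m(z_*)$.

Hence $m_n-m\to0$ uniformly on the net, in probability. The same holds on the whole region, since $m_n$ is $(\log n)^4$-Lipschitz there.

It remains to treat the eigenvalues above $A_n$. By (3.4), their number is at most

$$2\operatorname{tr}\varphi_{A_n}(G)\le2\sum_j\min\{1,\tau_j\|\xi_j\|^2/(nA_n)\}=O_p(n/\log^3n),$$

while $\max|\hat h_i|=O_p(\log n)$. This proves the following.

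**Lemma 3.1.** Under (3.1) with $k=n$, we have $n^{-1}\sum_i(\hat h_i-h(\ell_i))^2\to0$ in probability.

### 3.3. The eigenvectors

Call a function $a\ge0$ a *profile* if it is bounded, piecewise continuous, and has compact support in $(0,\infty)$. For a profile $a$ put

$$A=\frac1n\sum_ja(j/n)\xi_j\xi_j^T,\qquad K_0(x)=\int a(t)q_{t^{-\kappa}}(x)\,dt,\qquad A_{il}=u_i^TAu_l.$$

Each moment of the operator norm $\|A\|$ stays bounded, and $K_0\in C[0,\infty]$. By (3.3) and (3.8),

$$n^{-1}\operatorname{tr}Aw(G)\to\int wK_0\,d\mu\quad\text{in }L^1 \tag{3.11}$$

for $w=1$ and $w(x)=(x+\delta)^{-1}$. These functions span a dense subspace of $C[0,\infty]$, so (3.11) holds on that whole space.

To bound $\sum A_{ii}^2$, take $z=x+iy$ with $y>0$ fixed. A residue calculation gives

$$\frac y\pi\int_{\mathbb R}\operatorname{tr}(QAQ^*A)\,dx=\sum_{i,l}\frac{4y^2A_{il}^2}{(\ell_i-\ell_l)^2+4y^2}\ge\sum_iA_{ii}^2. \tag{3.12}$$

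Here $n^{-1}\operatorname{tr}(QAQ^*A)=n^{-3}\sum_{j,l}a(j/n)a(l/n)|\xi_j^TQ\xi_l|^2$. For $j\ne l$, let $Q_{jl}$ be the resolvent with both terms omitted. Then

$$\xi_j^TQ\xi_l=\frac{\xi_j^TQ_{jl}\xi_l}{(1+\tau_js_j)(1+\tau_l\,n^{-1}\xi_l^TQ_{jl}\xi_l)}.$$

The numerator has second absolute moment $n\operatorname{Im}m(z)/y+o(n)$ and fourth absolute moment $O(n^2)$. The reciprocal of the denominator is bounded, as in (3.5), and differs from $(1+\tau_jm)^{-1}(1+\tau_lm)^{-1}$ by $o_p(1)$, uniformly in the indices concerned. Using (3.3) for the terms $j=l$, we find that

$$\frac{y}{\pi n}\mathbb E\operatorname{tr}(QAQ^*A)\to\frac{\operatorname{Im}m}{\pi}\Big(\int\frac{a(t)\,dt}{|1+t^{-\kappa}m|^2}\Big)^2+\frac y\pi\int\frac{a(t)^2|m|^2\,dt}{|1+t^{-\kappa}m|^2}. \tag{3.13}$$

We have $yn^{-1}\operatorname{tr}(QAQ^*A)\le\|A\|^2\operatorname{Im}m_n(z)$, and the empirical spectral laws are tight. So (3.13) may be integrated over $x\in\mathbb R$.

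Now let $y\downarrow0$. The integral of the first term tends to $\int K_0^2d\mu$, because $\pi^{-1}\operatorname{Im}m(\cdot+iy)$ converges in $L^1$ to the density of $\mu$. That of the second is $O(y)$, because this density lies in $L^2$. Thus (3.12) gives $\limsup\mathbb E\,n^{-1}\sum A_{ii}^2\le\int K_0^2d\mu$. Expanding the square and using (3.11) with $w=K_0$, we arrive at the next result.

**Lemma 3.2.** Under (3.1) with $k=n$, for every profile $a$ we have $\mathbb E\,n^{-1}\sum_i(A_{ii}-K_0(\ell_i))^2\to0$.

## 4. An expansion for the distribution of the Gram matrix

Given $\eta$, the scaled Gram matrix in (2.3) has the form

$$G_\vartheta=\frac1n\sum_j\tau_j(\xi_j+\vartheta_j\eta)(\xi_j+\vartheta_j\eta)^T. \tag{4.1}$$

Here the $\tau_j$ are the eigenvalues of $\Sigma_0/\lambda_n$, the $\xi_j$ are the score vectors of the $X_i^0$, and $\sum\tau_j\vartheta_j^2=\|\Delta\|^2/\lambda_n$. We shall compare its law with that of a translate of $G$.

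### 4.1. Repeated integration by parts

Let $Z$ be the $2n\times n$ matrix with rows $\xi_j^T$, $n<j\le3n$, and let $D$ be the diagonal matrix of the corresponding $\tau_j$. For large $n$ these lie in $[3^{-\kappa}/2,2]$. Put

$$U=Z^TZ/n,\qquad V=(Z^TDZ/n)^{-1},\qquad N=\max(1,\|U\|,\|V\|).$$

The smallest singular value of $Z$ is at most $\epsilon\sqrt n$ with probability at most $(C\epsilon)^{n+1}$ (Chen & Dongarra (2005)). Together with Gaussian concentration of $\|Z\|$, this gives $\mathbb EN^p\le C^p$ for $1\le p\le n/4$. The functions below are of degree $O(\log n)$ in $U$ and $V$, so this bound also justifies integrating them by parts.

For symmetric $H$, let $\partial_H$ denote differentiation along the vector field $Z\mapsto ZVH/2$. Then

$$\partial_HG=H,\qquad\partial_HV=-VHV,\qquad\partial_HU=\tfrac12(HVU+UVH). \tag{4.2}$$

The divergence of this field is $\frac12\{2n-(n+1)\}\operatorname{tr}VH$, where the two terms come from differentiating $Z$ and $V$ respectively. Its inner product with $Z$ is $\frac n2\operatorname{tr}UVH$. Gaussian integration by parts therefore gives

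$$\mathbb E\,\partial_HF=n\,\mathbb E[F\operatorname{tr}SH],\qquad S=\tfrac14(UV+VU)-\tfrac{n-1}{2n}V. \tag{4.3}$$

Let $H_{ab}=(e_ae_b^T+e_be_a^T)/2$, with $e_a$ the standard basis. Let $\nabla$ be the matrix of differential operators whose $(a,b)$ entry is $n^{-1}$ times differentiation in the direction $H_{ab}$, and let $\nabla^l$ be its matrix power. For $F$ bounded with bounded derivatives, induction on (4.3) gives

$$\mathbb E(\nabla^lF)(G)=\mathbb E[F(G)S_l], \tag{4.4}$$

also conditionally on the $\xi_j$ outside $Z$. Here $S_0=I$ and

$$(S_{l+1})_{ac}=(SS_l)_{ac}-\frac1n\sum_b\partial_{H_{ab}}(S_l)_{bc}. \tag{4.5}$$

We need to show that $S_l$ grows only geometrically in $l$. Call a *monomial* a product of a word $W_0$ in $U,V$ and of normalized traces $n^{-1}\operatorname{tr}W_r$ of other words. By (4.2), differentiating one letter of a word produces terms $AHB$, with words $A,B$ and total absolute coefficient one. Furthermore,

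$$\frac1n\sum_b(AH_{ab}B)_{bc}=\frac12\Big(\frac{\operatorname{tr}A}{n}B+\frac1nA^TB\Big)_{ac}, \tag{4.6}$$

$$\frac1n\sum_b\frac{\operatorname{tr}(AH_{ab}B)}{n}(W_0)_{bc}=\frac1{2n^2}\big((BA+A^TB^T)W_0\big)_{ac}. \tag{4.7}$$

Hence $S_l$ is a linear combination of monomials with at most $2l$ letters in all.

Give a monomial the weight $2^{|W_0|}$, where $|W_0|$ is the length of $W_0$. Consider the total weighted absolute coefficient that one monomial produces in step (4.5).

- Multiplication by $S$ contributes at most $3\cdot2^{|W_0|}$.
- Differentiating the $p$th letter of $W_0$ gives $|B|\le|W_0|-p+2$. Summing over $p$, the first term in (4.6) contributes at most $2\cdot2^{|W_0|}$.
- The remaining terms in (4.6) and (4.7) contribute at most $2l\,2^{2l+1}/n$. This is at most one for $l\le\frac12\log n$ and large $n$.

For such $l$ the absolute coefficients of $S_l$ therefore sum to at most $6^l$, so that $\|S_l\|\le6^lN^{2l}$.

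As maps of $Z$, from the Hilbert–Schmidt norm to the operator norm, $U$ and $V$ have derivatives bounded by $CN^3n^{-1/2}$. For a fixed unit vector $e$, the gradient of $e^TS_le$ is thus bounded by $Cl6^lN^{2l+3}n^{-1/2}$. For $l\ge1$ its mean is zero, by (4.4) with $F=1$. The Gaussian Poincaré inequality now yields the following.

**Lemma 4.1.** For large $n$, for $1\le l\le\frac12\log n$, and for every fixed unit vector $e$,

$$\mathbb E\|S_l\|\le C^l,\qquad\mathbb E|e^TS_le|\le C^ln^{-1/2}.$$

### 4.2. Reduction to a translation

Fix $\eta$ with $\|\eta\|^2\le2n$. Suppose that $x=\sum\tau_j\vartheta_j^2\le1$, and that $\vartheta_j=0$ whenever $\tau_j>\tau_0$. The constant $\tau_0<3^{-\kappa}/2$ will be chosen below. In particular the rows of $Z$ carry no signal. Interpolate by

$$G(t)=G_{\sqrt t\vartheta}+(1-t)x\,\eta\eta^T/n,\qquad0\le t\le1.$$

For real symmetric $T$ write $\mathcal T=iT/n$, which is the symbol of $\nabla$, and $\Omega_j=(I-2\tau_j\mathcal T)^{-1}$. With $\xi_j'=\xi_j+\sqrt t\vartheta_j\eta$, Gaussian integration gives

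$$\psi_t(T):=\mathbb Ee^{i\operatorname{tr}TG(t)}=\mathbb Ee^{i\operatorname{tr}TG}\exp\Big\{\sum_j\tau_j\vartheta_j^2\,\eta^T\big(t\mathcal T\Omega_j+(1-t)\mathcal T\big)\eta\Big\},$$

$$\mathbb E\big[\xi_j'e^{i\operatorname{tr}TG(t)}\big]=\sqrt t\,\vartheta_j\,\psi_t(T)\,\Omega_j\eta.$$

Let $L=\lfloor\frac12\log n\rfloor$. Differentiate the first formula in $t$ and substitute

$$\mathcal T\Omega_j-\mathcal T=\sum_{l=2}^{L-1}(2\tau_j)^{l-1}\mathcal T^l+(2\tau_j)^{L-1}\mathcal T^L\Omega_j.$$

Express the last term by means of the second formula. For smooth compactly supported $F$, Fourier inversion and (4.4) then give

$$\frac d{dt}\mathbb EF(G(t))=\sum_{l=2}^{L-1}2^{l-1}\Big(\sum_j\tau_j^l\vartheta_j^2\Big)\mathbb E[F(G(t))\,\eta^TS_l\eta]+\frac{2^{L-1}}{\sqrt t}\mathbb E[F(G(t))\,\eta^TS_L\Xi]. \tag{4.8}$$

Here $\Xi=\sum_j\tau_j^L\vartheta_j\xi_j'$ is independent of $Z$, and $\mathbb E\|\Xi\|\le3\sqrt n\,\tau_0^{L-1}$.

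Let $|F|\le1$ and choose $\tau_0$ small. By Lemma 4.1 the sum in (4.8) is at most $C\sqrt n\sum\tau_j^2\vartheta_j^2$ in absolute value. The last term is at most $Ct^{-1/2}n(C\tau_0)^{L-1}\le Ct^{-1/2}/n$. Integrating over $t$ proves (4.9) below. The case $l=1$ of (4.4) and Lemma 4.1 proves (4.10). We write $d_{TV}$ for the total variation distance between laws.

**Theorem 4.1.** Assume (3.1) with $k=n$. There are $\tau_0>0$ and $C$ such that the following holds for large $n$. If $\|\eta\|^2\le2n$, $x=\sum\tau_j\vartheta_j^2\le1$, and $\vartheta_j=0$ whenever $\tau_j>\tau_0$, then

$$d_{TV}\big(G_\vartheta,\;G+x\eta\eta^T/n\big)\le C\Big(\sqrt n\sum_j\tau_j^2\vartheta_j^2+\frac1n\Big). \tag{4.9}$$

For $\|\eta\|^2\le 2n$ and all real $x,x'$,

$$d_{TV}\big(G+x\eta\eta^T/n,\;G+x'\eta\eta^T/n\big)\le C\sqrt n\,|x-x'|. \tag{4.10}$$

## 5. Asymptotics under local alternatives

### 5.1. Random slopes

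Let $a_j\ge0$ vanish for $j>Cn$, and suppose that $n\max a_j\to0$ and $n^2\sum a_j^2\to2d^2<\infty$. Under the null law, $\eta$ and the $\xi_j$ are independent standard normal vectors. We compare it with two other laws for these vectors.

- Under $\mathbb P_a$, the $\xi_j$ are standard normal and $\eta=\sum\vartheta_j\xi_j+\varepsilon$. The $\vartheta_j$ are independent $N(0,a_j)$, and the error variance is $1-\sum a_j$.
- Under $\mathbb P_a'$, the vector $\eta$ is standard normal and each $\xi_j$ is replaced by $\xi_j+\vartheta_j\eta$, with the same law for $\vartheta$.

Under $\mathbb P_a$, given the $\xi_j$, we have $\eta\sim N(0,I+B)$ with $B=\sum a_j(\xi_j\xi_j^T-I)$. Each moment of $\|B\|$ tends to zero, and $\operatorname{tr}B=o_p(1)$. Also $\mathbb E\operatorname{tr}B^2=n(n+1)\sum a_j^2$, and the Poincaré inequality gives $\operatorname{Var}\operatorname{tr}B^2\le16\sum a_j^2\,\mathbb E\|B\xi_j\|^2\to0$. Under the null law, the likelihood ratio $\Lambda$ of $\mathbb P_a$ therefore satisfies

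$$\log\Lambda=\tfrac12\eta^TB\eta-\tfrac12d^2+o_p(1)\xrightarrow{d}N(-d^2/2,d^2). \tag{5.1}$$

Put $c_j=a_j\|\eta\|^2$ and $\chi_j=\xi_j^T\eta/\|\eta\|$. The likelihood ratio $\Lambda'$ of $\mathbb P_a'$ satisfies

$$\log\Lambda'=\frac12\sum_j\Big\{\frac{c_j\chi_j^2}{1+c_j}-\log(1+c_j)\Big\}=\frac12\sum_jc_j(\chi_j^2-1)-\frac{d^2}2+o_p(1).$$

The last sum equals $\eta^TB\eta$, so $\Lambda-\Lambda'\to0$ in probability. Both ratios have mean one and a limit law of mean one, hence are uniformly integrable. Thus

$$d_{TV}(\mathbb P_a,\mathbb P_a')\to0. \tag{5.2}$$

Now let $a_j=n^{-3/2}a(j/n)$ for a profile $a$, and suppose that only $(G,\eta)$ is observed. Under $\mathbb P_a$ its law is rotation invariant. It is therefore the law of $(O\operatorname{diag}(\ell)O^T,OY)$, with $O$ Haar distributed and independent of $(\ell,Y)$. Changing the signs of the columns of $O$ shows that $(G,\eta)$ has the same law as $(G,\Gamma\eta)$, where $\Gamma=\sum\epsilon_iu_iu_i^T$ and the $\epsilon_i$ are independent fair signs.

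Given the $\xi_j$, the vector $\Gamma\eta$ follows the mixture over $\Gamma$ of $N(0,I+\Gamma B\Gamma)$. We compare this mixture with $N(0,I+B_0)$, where $B_0$ is the diagonal part of $B$ in the basis $(u_i)$.

The likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have $L^2$ inner product $\det(I-EE')^{-1/2}$. This equals $\exp\{\frac12\operatorname{tr}EE'+o(1)\}$ when the operator norms tend to zero and the Hilbert–Schmidt norms stay bounded.

We have $\operatorname{tr}(\Gamma B\Gamma B_0)=\operatorname{tr}B_0^2$. Further, $\operatorname{tr}(B\Gamma B\Gamma)=\sum B_{il}^2\epsilon_i\epsilon_l$ is bounded by $\operatorname{tr}B^2$. Over the signs it has mean $\operatorname{tr}B_0^2$ and variance at most $2\|B\|^2\operatorname{tr}B^2=o_p(1)$. So the $L^2$ distance between the likelihood ratios of the mixture and of $N(0,I+B_0)$ tends to zero in probability.

Finally, $B=n^{-1/2}\{A-n^{-1}\sum_j a(j/n)I\}$. By Lemma 3.2, $B_0-n^{-1/2}K_a(G)$ tends to zero in Hilbert–Schmidt norm, where

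$$K_a=\int a(t)(q_{t^{-\kappa}}-1)\,dt.$$

For $K\in C[0,\infty]$, let $\mathbb Q[K]$ be the law of $(G,\eta)$ under which $G$ is as in Section 3 and, given $G$,

$$Y_i\sim N\big(0,\,1+n^{-1/2}K(\ell_i)\big)\quad\text{independently}. \tag{5.3}$$

The null law is $\mathbb Q[0]$. Under it, the log likelihood ratio of $\mathbb Q[K]$ has the normal limit in (5.1), with $d^2=\frac12\int K^2d\mu$. Together with the Neyman–Pearson lemma, this proves the following.

**Lemma 5.1.** Let $a$ be a profile and $a_j=n^{-3/2}a(j/n)$. Under either $\mathbb P_a$ or $\mathbb P_a'$, the law of $(G,\eta)$ is within $o(1)$ of $\mathbb Q[K_a]$ in total variation. A level $\alpha$ test based on $(G,\eta)$ has limiting power at most $\Phi(\|K_a\|_{L^2(\mu)}/\sqrt2-z_\alpha)$ against these laws.

### 5.2. An asymptotically most powerful test

Let $\vartheta$ now be deterministic, with

$$\sqrt n\sum_j\tau_j\vartheta_j^2\to\gamma<\infty,\qquad\sup\{\tau_j:\vartheta_j\ne0\}\to0, \tag{5.4}$$

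and let $\eta\sim N(0,I)$ be independent of the $\xi_j$. By Theorem 4.1, the law of $(G_\vartheta,\eta)$ is within $o(1)$ of that of

$$(G+\gamma n^{-3/2}\eta\eta^T,\;\eta). \tag{5.5}$$

To identify this law, fix a large $t_0$ and take the profile $a(t)=\gamma t^\kappa/t_0$ on $(t_0,2t_0]$. For $\vartheta'$ drawn from the corresponding prior,

$$\sqrt n\sum\tau_j\vartheta_j'^2=\gamma+o_p(1),\qquad\sqrt n\sum\tau_j^2\vartheta_j'^2\le\gamma t_0^{-\kappa}+o_p(1).$$

Apply Theorem 4.1 given $\vartheta'$, and then Lemma 5.1 for $\mathbb P_a'$. It follows that the law of (5.5) is within $C\gamma t_0^{-\kappa}+o(1)$ of $\mathbb Q[K_a]$.

By (3.9), $K_a\to2\gamma h$ uniformly as $t_0\to\infty$. Pinsker's inequality gives $d_{TV}(\mathbb Q[K_a],\mathbb Q[2\gamma h])\le C\|K_a-2\gamma h\|_\infty$ for large $n$. Letting first $n$ and then $t_0$ tend to infinity, we obtain the basic approximation.

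**Theorem 5.1.** Under (3.1) with $k=n$ and (5.4), the laws of $(G_\vartheta,\eta)$ and of (5.5) are within $o(1)$ of $\mathbb Q[2\gamma h]$ in total variation.

Return to (2.1), and let $f_n$ be orthogonal to $p_1,\dots,p_{j_n}$, where $j_n/n\to\infty$. Then $\Sigma_0$ agrees with $\Sigma$ on these eigenfunctions, and $\Delta$ is orthogonal to them. So (1.2) implies (5.4).

A level $\alpha$ test has level $\alpha$ in particular at the covariance operator $\Sigma_0$ and the error variance $\operatorname{Var}\eta_1$. After scaling, this is the law $\mathbb Q[0]$. Theorem 5.1 and the Neyman–Pearson lemma then give the bound (1.3), since $\frac12\int(2\gamma h)^2d\mu=2J\gamma^2$.

For attainment we may compute under $\mathbb Q[2\gamma h]$, where Lemma 3.1 applies. Since $\sum\hat h_i=0$, the statistic $\sum\hat h_iY_i^2$ has conditional mean $\sqrt n(2\gamma J+o_p(1))$ and conditional variance $n(2J+o_p(1))$. Also $\max\hat h_i^2=o_p(n)$ and $\|\eta\|^2/n\to1$. The central limit theorem and (2.2) complete the proof of the first main result.

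**Theorem 5.2.** Let $\Sigma$ in (2.1) satisfy Assumption 2.1. Let $f_n$ be orthogonal to $p_1,\dots,p_{j_n}$, where $j_n/n\to\infty$, let $v=v_n>0$ be arbitrary, and assume (1.2).

(i) Every sequence of coordinate-free level $\alpha$ tests has upper limiting power at most $\Phi(\sqrt{2J}\gamma-z_\alpha)$ at $(\Sigma,f_n,v_n)$.

(ii) The spectral test with weights (1.4) has level $\alpha$ for every $n$, and its power converges to $\Phi(\sqrt{2J}\gamma-z_\alpha)$.

In the two-sample problem $\eta$ is fixed. Rotating the sample coordinates at random and giving $\eta$ an independent chi-distributed length makes it standard normal, without changing the experiment. By (4.9), the scaled Gram matrix is then asymptotically equivalent to $G+\gamma_nn^{-1/2}\eta\eta^T/\|\eta\|^2$. By (4.10), this is asymptotically equivalent to (5.5). The preceding argument therefore applies again.

**Corollary 5.1.** Consider samples from $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$, with $\Sigma$ satisfying Assumption 2.1. Suppose that $\mu_1-\mu_2$ is orthogonal to $p_1,\dots,p_{j_n}$, where $j_n/n\to\infty$, and that

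$$\frac{n_1n_2\|\mu_1-\mu_2\|^2}{n^{3/2}\lambda_n}\to\gamma<\infty.$$

Then both conclusions of Theorem 5.2 hold for testing $\mu_1=\mu_2$ from the centered curves. The two populations may be equivalent or mutually singular.

**Example 5.1.** For $\kappa=2$ the equation for $m$ is quadratic in $\sqrt m$, and

$$x_0=\frac{\pi^2}{16},\qquad h(x)=\frac1x-\frac{\pi^2}{8x^2}\quad(x\ge x_0),\qquad J=\frac8{\pi^4}.$$

For Brownian motion on $[0,1]$ we have $\lambda_n\sim(\pi n)^{-2}$, so the envelope is the limit of

$$\Phi\big(4n^{5/2}\|\Sigma f_n\|^2/\operatorname{Var}\eta_1-z_\alpha\big).$$

The optimal weights are close to zero on the leading components. They are negative on the last $\frac12-\frac1\pi\approx18\%$ of the components, where a lack of response variance is evidence against the hypothesis.

## 6. Asymptotic minimax optimality

For $s,R>0$ let

$$\Theta(\rho)=\Big\{\theta:\ \sum_jj^{2s}\theta_j^2\le R^2,\ \|\theta\|\ge\rho\Big\}.$$

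Note that $\|\theta\|^2=\langle f,\Sigma f\rangle/v^2$. Fix eigenvalues satisfying Assumption 2.1. Let $\mathcal P_n(\rho)$ be the supremum, over *all* level $\alpha$ tests, of the infimum of the power over all orthonormal eigenbases, all $v>0$, and all $f$ with $\theta\in\Theta(\rho)$.

### 6.1. Combinations of Tikhonov statistics

Take $\tau_j=\lambda_j/\lambda_k$, with $k=n$ or $k=o(n)$. Let $\mathcal C$ be the space of functions $w$ for which $w/\varphi_1\in C[0,\infty]$, with norm $\|w\|_*=\sup|w|/\varphi_1$. The linear span $\mathcal W$ of the $\varphi_\delta$ is dense in $\mathcal C$, because $\varphi_\delta/\varphi_1=1+(1-\delta)/(x+\delta)$. For $w\in\mathcal C$ define

$$g_w(\tau)=w(\tau),\qquad\sigma^2(w)=\int_0^\infty w(t^{-\kappa})^2dt\qquad\text{if }k=o(n),$$

$$g_w(\tau)=\int w\,(q_\tau-1)\,d\mu,\qquad\sigma^2(w)=\operatorname{Var}_\mu w\qquad\text{if }k=n.$$

In both cases, with $m$ the limit of $m_n(-\delta)$,

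$$g_{\varphi_\delta}(\tau)=\frac{\delta\tau m^2}{1+\tau m},\qquad|g_w|\le C\|w\|_*\varphi_1,\qquad\sigma(w)\le C\|w\|_*. \tag{6.1}$$

For $k=n$ this follows from (3.8) and (3.9). In particular $g_w$ extends continuously to $[0,\infty]$. By monotonicity of the $\tau_j$,

$$\sup_j|g_w(\tau_j)-g_w((j/k)^{-\kappa})|\to0. \tag{6.2}$$

Put $W=w(G)-n^{-1}\operatorname{tr}w(G)\,I$. Then $k^{-1}\operatorname{tr}W^2\to\sigma^2(w)$ in probability. For $k=n$ this is weak convergence to $\mu$. For $k=o(n)$ it follows from (3.6) and the density of $\mathcal W$, since $w^2\in\mathcal C$.

We need the behavior of $\eta^TW\eta$ along an arbitrary sequence with $0<\|\theta\|\le R$. We may take $v=1$. Let $\xi=\sum\theta_j\xi_j/\|\theta\|$ and $Q=Q(-\delta)$.

Deleting the $i$th observation changes $\operatorname{tr}Q$ by at most $1/\delta$. By the Schur complement formula, it changes $\xi^TQ\xi$ by $(Q\xi)_i^2/Q_{ii}$. By rotation invariance this ratio is distributed as $(\xi_0^TQ\xi)^2/\xi_0^TQ\xi_0$, with $\xi_0$ an independent standard normal vector.

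The numerator has fourth moment $O(n^4)$. The denominator is at least a $\chi^2_{\lfloor n/2\rfloor}$ variable divided by $\delta+\ell_{\lceil n/2\rceil}$, so its inverse has fourth moment $O(n^{-4})$, by (3.2). The Efron–Stein inequality therefore shows that $\operatorname{tr}Q$ and $\xi^TQ\xi$ have variances $O(n)$.

By sign symmetry, $\mathbb E\xi_j^TQ\xi_l=0$ for $j\ne l$. Also $\mathbb Es_j=\mathbb Em_n+O(1/n)$. For $w=\varphi_\delta$ we have $W=\delta(m_nI-Q)$, and (3.3) gives

$$\frac{\xi^TW\xi}{n}=\delta\sum_j\frac{\theta_j^2}{\|\theta\|^2}\,\mathbb E\frac{\tau_js_j^2}{1+\tau_js_j}+O_p(n^{-1/2}).$$

The derivative of $x\mapsto\tau x^2/(1+\tau x)$ lies between $0$ and $\min(1,2\tau x)$, and $s_j\to m$ in $L^2$ uniformly in $j$. So $s_j$ may be replaced by $m$ with error $o(\varphi_1(\tau_j))$, uniformly in $j$. Finally, $\xi^TW\varepsilon=O_p(\sqrt n)$. By linearity, for every $w\in\mathcal W$,

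$$\eta^TW\eta=\varepsilon^TW\varepsilon+n\sum_j\theta_j^2\{g_w(\tau_j)+o(1)\varphi_1(\tau_j)\}+O_p(\sqrt n\|\theta\|). \tag{6.3}$$

Suppose now that $n\rho_n^2/k\to0$, and that some $w\in\mathcal C$ with $\sigma(w)>0$ satisfies

$$\liminf_n\ \inf_{\theta\in\Theta(\rho_n)}\ \frac{n\rho_n^2}{\sqrt{2k}\,\sigma(w)}\sum_j\frac{\theta_j^2}{\|\theta\|^2}g_w(\tau_j)\ge d>0. \tag{6.4}$$

Approximate $w$ in $\mathcal W$ and add a small multiple of $\varphi_1$. By (6.1) this gives $w'\in\mathcal W$ with $\sigma(w')$ arbitrarily close to $\sigma(w)$, and with $g_{w'}\ge g_w+\epsilon\varphi_1$ for some $\epsilon>0$.

Apply (6.3) to $w'$. The term $\epsilon\varphi_1$ absorbs the $o(1)\varphi_1$. The drift is then at least $(d-o(1))\sqrt{2k}\,\sigma(w)\|\theta\|^2/\rho_n^2$. Relative to it, the last term of (6.3) is $O_p((n\rho_n^2/k)^{1/2})=o_p(1)$. The first term, divided by $(2\operatorname{tr}W^2)^{1/2}$, is asymptotically standard normal.

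Along subsequences with $\|\theta\|\to0$ we have $\|\eta\|^2/n\to1$. Along those with $\|\theta\|$ bounded below, the standardized drift diverges while $\|\eta\|^2/n=O_p(1)$. In view of (2.2) we have the following.

**Lemma 6.1.** If $n\rho_n^2/k\to0$ and (6.4) holds, then $\liminf\mathcal P_n(\rho_n)\ge\Phi(d-z_\alpha)$. This value is approached by spectral tests with weight functions in $\mathcal W$.

### 6.2. The three ranges of smoothness

To bound $\mathcal P_n$ from above we use finitely supported priors on $\theta$. Choose $N_n\gg n$ beyond the support, and apply a Haar rotation of the span of $p_1,\dots,p_{N_n}$ under both hypothesis and alternative. Given $\eta$ and the Gram matrix of the first $N_n$ coordinates, the data then have the same conditional law in both cases. Every test thus reduces to a randomized function of $(G,\eta)$ for a truncated array. Since this array satisfies (3.1), the bounds of Section 5 apply to all tests.

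*The case $s>1/4$.* Suppose that

$$\frac{2s+1}{(4s+1)^{1+1/(2s)}}\;n^2\rho_n^{4+1/s}R^{-1/s}\to d^2,\qquad 0<d<\infty. \tag{6.5}$$

Choose $k$ with $k^{2s}\sim(4s+1)R^2/\rho_n^2$. Then $k\asymp n^{2/(4s+1)}=o(n)$ and $n\rho_n^2\asymp\sqrt k$. Take Ermakov's weight $w(x)=(1-x^{-2s/\kappa})_+$, for which

$$g_w(t^{-\kappa})\ge1-t^{2s},\qquad\sigma^2(w)=\frac{8s^2}{(2s+1)(4s+1)}.$$

By (6.2), the sum in (6.4) is at least $4s/(4s+1)-o(1)$. This gives (6.4) with the $d$ of (6.5).

Conversely, take $a_j$ proportional to $(1-(j/k)^{2s})_+$, with $\sum a_j=\rho_n^2$. Then $\sum j^{2s}a_j\to R^2$ and $n^2\sum a_j^2\to2d^2$, so (5.1) bounds the limiting power against $\mathbb P_a$ by $\Phi(d-z_\alpha)$. If the prior is built for $(1+\epsilon)\rho_n$ and $(1-\epsilon)R$, it gives $\Theta(\rho_n)$ probability tending to one, by Chebyshev's inequality. Let $\epsilon\downarrow0$.

*The case $s=1/4$.* For $c>0$ put

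$$\Psi(c)=\inf\Big\{\Big\|\int q_{t^{-\kappa}}\,d\nu(t)-1\Big\|_{L^2(\mu)}:\ \int\sqrt t\,d\nu\le c\Big\},$$

where $\nu$ ranges over probability measures on $(0,\infty)$. The function $\Psi$ is finite and convex, hence continuous. Suppose that

$$\sqrt n\rho_n^2\to b\in(0,\infty),\qquad d=b\,\Psi(R^2/b)/\sqrt2. \tag{6.6}$$

Take $k=n$. The probability measures on $[0,\infty)$ with $\int\sqrt t\,d\nu\le c$ form a weakly compact convex set. Sion's (1958) minimax theorem gives

$$\sup_{\sigma(w)\le1}\ \inf_\nu\int g_w(t^{-\kappa})\,d\nu=\inf_\nu\ \sup_{\sigma(w)\le1}\int g_w(t^{-\kappa})\,d\nu=\Psi(c).$$

For the last equality, note that $\mathcal C$ restricts to all of $C[x_0,\infty]$. The inner supremum is therefore the $L^2(\mu)$ norm above when $\nu\{0\}=0$. Otherwise it is infinite, since $g_w(\infty)=w(\infty)-\int w\,d\mu$. Taking $w$ proportional to $\varphi_1$ shows that $\Psi>0$.

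For $\theta\in\Theta(\rho_n)$, the measure with masses $\theta_j^2/\|\theta\|^2$ at $j/n$ has $\int\sqrt t\,d\nu\le R^2/b+o(1)$. By (6.2) and continuity of $\Psi$, condition (6.4) can be met with any positive number below $d$.

Conversely, take a nearly optimal $\nu$ for some $c$ slightly below $R^2/b$. Restrict it to $[\epsilon,1/\epsilon]$, renormalize, and smooth it. The norm and the moment change arbitrarily little, by dominated convergence and the continuity of $\tau\mapsto q_\tau$ in the supremum norm. Multiplying the resulting density by a number slightly above $b$ gives a profile $a$ with

$$\int a>b,\qquad\int\sqrt t\,a(t)\,dt<R^2,$$

and with $\|K_a\|_{L^2(\mu)}/\sqrt2$ arbitrarily close to $d$. Its prior gives $\Theta(\rho_n)$ probability tending to one, and Lemma 5.1 supplies the matching bound.

*The case $s<1/4$.* Put $j_n=\lfloor(R/\rho_n)^{1/s}\rfloor$, and suppose that

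$$\sqrt{2Jn}\;\rho_n^2\,\lambda_{j_n}/\lambda_n\to d\in(0,\infty). \tag{6.7}$$

Then $j_n/n\to\infty$. Indeed, along a subsequence with $j_n=O(n)$ the left side would be at least of order $n^{1/2-2s}$.

The vector $\theta$ whose only nonzero entry is $\theta_{j_n}=\rho_n$ lies in $\Theta(\rho_n)$, and it has $\sqrt{2J}\gamma_n\to d$. Theorem 5.1 therefore gives $\limsup\mathcal P_n(\rho_n)\le\Phi(d-z_\alpha)$.

For attainment take $k=n$, and take $w\in\mathcal C$ equal to $h+\epsilon\varphi_1$ on $[x_0,\infty]$. By (3.9) and (6.1), $g_w(\tau)\ge2J\min(\tau,\tau_*)$ for some $\tau_*>0$. Uniformly in $j$,

$$\frac{\min(\tau_j,\tau_*)}{\tau_{j_n}}\ge1-\frac\kappa{2s}\big\{(j/j_n)^{2s}-1\big\}-o(1).$$

For $j/j_n$ in a compact subset of $(0,\infty)$, this follows from regular variation and the convexity of $x^{-\kappa/(2s)}$. For small $j/j_n$ it follows from monotonicity. For large $j/j_n$ the right side is negative.

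Averaging with the weights $\theta_j^2/\|\theta\|^2$ shows that the sum in (6.4) is at least $(2J-o(1))\tau_{j_n}$. Thus (6.4) holds with $d\sqrt J/\sigma(w)$, which tends to $d$ as $\epsilon\downarrow0$.

The three cases together give the second main result.

**Theorem 6.1.** In model (2.1), let Assumption 2.1 hold and let $s,R>0$. Let $\rho_n$ and $d$ satisfy (6.5), (6.6) or (6.7), according as $s>1/4$, $s=1/4$ or $s<1/4$. Then

$$\mathcal P_n(\rho_n)\to\Phi(d-z_\alpha).$$

The limit is approached arbitrarily closely by spectral tests built from finitely many Tikhonov filters. For $s<1/4$ these tests can be chosen without knowledge of $s$, $R$ or $\rho_n$.

**Remark 6.1.** If $j^\kappa\lambda_j$ converges to a positive constant and $s<1/4$, condition (6.7) reads

$$\sqrt{2J}\;n^{\kappa+1/2}\rho_n^{2+\kappa/s}R^{-\kappa/s}\to d.$$

The separation radius is then of order $n^{-s(2\kappa+1)/(2\kappa+4s)}$. This is polynomially larger than the sequence model radius $n^{-2s/(4s+1)}$, which is also the lower bound in Hilgert *et al.* (2013). In the present Gaussian setting with unknown covariance operator, that lower bound is therefore attainable if and only if $s\ge1/4$.

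## References

[1] BAI, Z. & SILVERSTEIN, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

[2] BERCOVICI, H. & PATA, V. (1999). Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane). *Ann. Math.* **149**, 1023–1060.

[3] BINGHAM, N. H., GOLDIE, C. M. & TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

[4] CARDOT, H., FERRATY, F., MAS, A. & SARDA, P. (2003). Testing hypotheses in the functional linear model. *Scand. J. Statist.* **30**, 241–255.

[5] CHEN, Z. & DONGARRA, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* **27**, 603–620.

[6] CHENG, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[7] CHENG, C. & MONTANARI, A. (2024). Dimension free ridge regression. *Ann. Statist.* **52**.

[8] CIPOLLONI, G., ERDŐS, L. & SCHRÖDER, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.* **388**, 1005–1048.

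[9] ERMAKOV, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**, 667–679.

[10] HAFF, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivar. Anal.* **9**, 531–544.

[11] HAGRASS, O., SRIPERUMBUDUR, B. K. & LI, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* **52**. arXiv:2212.09201.

[12] HILGERT, N., MAS, A. & VERZELEN, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41**, 838–869. Numbering as in arXiv:1206.1194.

[13] INGSTER, YU. I. & SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[14] KONG, W. & VALIANT, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[15] LEDOIT, O. & PÉCHÉ, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151**, 233–264.

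[16] LEDOIT, O. & WOLF, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli* **28**, 1519–1547.

[17] LEI, J. (2014). Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* **109**, 624–634.

[18] LI, H., AUE, A. & PAUL, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* **26**. arXiv:1810.02043.

[19] ROBINSON, B. D. & LATIMER, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

[20] RUYMGAART, F., WANG, J., WEI, S.-H. & YU, L. (2011). Some asymptotic theory for functional regression and classification. *Adv. Decis. Sci.*

[21] SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171–176.

[22] VOICULESCU, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* **155**, 71–92.
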